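# Chaos in the Speed Restart Scheme for an Inertial System with Hessian-Driven Damping and Constant Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the long-time behavior of the speed restart times of $\ddot x+\alpha\dot x+\beta\nabla^2f(x)\dot x+\gamma\nabla f(x)=0$ on convex quadratics. They converge when the slowest mode does not oscillate, but they can be chaotic already in the plane. If the condition number lies in $(4,9)\cup(16,25)\cup(36,49)\cup\cdots$ and $\gamma$ is large, the restarts act on directions as an expanding ergodic map. The restart times then have an absolutely continuous limit law. The asymptotic linear rate is the same for almost every initial point, and fails to exist on a residual set. We compute the almost sure rate, which has order $\sqrt\gamma\ln\gamma$, up to $o(\sqrt\gamma)$.

**Keywords:** Convex optimization; speed restart; expanding maps.

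**MSC2020:** 37N40 · 90C25 (primary). 37E05 · 65K10 (secondary).

## 1 Introduction

Inertial optimization methods go back to the heavy ball of Polyak [14], a particle that moves with viscous friction in the potential $f$. Alvarez, Attouch, Bolte and Redont [2] attenuated its oscillations with a second friction term, driven by the Hessian. Guo, Maulén and Peypouquet [8] consider the version with three constant coefficients,
$$\ddot x(t)+\alpha\dot x(t)+\beta\nabla^2f(x(t))\dot x(t)+\gamma\nabla f(x(t))=0,\qquad \alpha>0,\ \beta\ge0,\ \gamma>0.\tag{WIN}$$

#### Restarting strategies

Oscillations can also be removed by resetting the velocity to zero. Adaptive rules for doing so were proposed by O'Donoghue and Candès [13]. Su, Boyd and Candès [19] introduced the *speed restart*, which acts when the speed stops growing, and proved linear convergence for their model of Nesterov's method on strongly convex functions. This was extended to Hessian-driven damping in [12], to (WIN) in [8], and to a family of later restarts in [11]. The frictionless case is studied in [18, 20]. The gradient restart, by contrast, may never be triggered [4].

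The convergence proofs for the speed restart bound the duration and the gain of one cycle. They do not describe how successive cycles are related.

#### A quadratic case study

The experiments in [8] concern diagonal quadratics, with $\alpha,\beta$ fixed and increasing values of $\gamma$. The authors fit the function values to $Ae^{-Bt}$ and tabulate the mean and variance of the intervals between restarts. They remark that the restarted trajectories appear to inherit the regularity of the underlying linear oscillations. This suggests a question:

*Do the restart times settle into a periodic pattern? Do their mean, their variance and the slope $B$ have limits that are independent of the initial point?*

For steepest descent, the step sizes approach a cycle of length at most two, by Akaike's theorem [1] (see also [16]). Chaotic regimes of other step size rules have been explored, largely numerically, in [6, 15]. We borrow from this literature the idea of following only the direction of the iterate. We know of no corresponding result for the speed restart.

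#### Our contribution

We show that the first question has a negative answer, even in dimension two. For an open set of condition numbers and all large $\gamma$, only countably many initial directions give asymptotically periodic restart times. In the same regime, the second question has a positive answer almost everywhere. The mechanism is explicit: after rescaling, the restarts converge to Boole transformations $y\mapsto a(y-b/y)$, whose invariant Cauchy laws determine the slope. We also give conditions for regular behavior, and derive from them a slope measured in [8].

Section 2 states the results and deduces the main theorem from the properties of a one-dimensional map. These properties are established in Section 3. Section 4 treats the regular regimes.

## 2 Long-Time Behavior of the Speed Restart Scheme

Let $f(x)=\frac12\sum_{i=1}^n\lambda_ix_i^2$, with $0<\lambda_1<\dots<\lambda_n$. The solution of (WIN) that starts at rest from $z\ne0$ is $x_z(t)=(\phi_i(t)z_i)_i$, where
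$$\ddot\phi_i+(\alpha+\beta\lambda_i)\dot\phi_i+\gamma\lambda_i\phi_i=0,\qquad\phi_i(0)=1,\quad\dot\phi_i(0)=0.$$
Its *speed restart time* is
$$T(z)=\inf\Big\{t>0:\tfrac{d}{dt}\|\dot x_z(t)\|^2\le0\Big\},$$
the first positive zero of $\sum_iz_i^2\dot\phi_i\ddot\phi_i$. Set $z^0=z$, $T_k=T(z^k)$, $z^{k+1}=x_{z^k}(T_k)$ and $S_k=T_0+\dots+T_{k-1}$. The *restarted trajectory* is $\boldsymbol x_z(t)=x_{z^k}(t-S_k)$ for $t\in[S_k,S_{k+1}]$, and $f$ is nonincreasing along it [8, Proposition 2.1]. Its *slope* is
$$B(z)=\lim_{t\to\infty}-\frac1t\ln f(\boldsymbol x_z(t)),$$
when the limit exists. On the $i$-th axis, the restart time is the first positive zero $t_i$ of $\ddot\phi_i$, which is simple, and the slope is $B_i=-2\ln\phi_i(t_i)/t_i$.

**Proposition 2.1.** *If $4\gamma\lambda_1\le(\alpha+\beta\lambda_1)^2$, then $T_k\to t_1$ and $B(z)=B_1$ whenever $z_1\neq0$.*

We now let $\gamma$ be large, and take
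$$f(x)=\tfrac12(x_1^2+\rho x_2^2),\qquad w=\sqrt\rho>1,\quad w\notin\mathbb N.\tag{2.1}$$
For this function, $\{i,j\}=\{1,2\}$ throughout. Put $\omega_1=1$, $\omega_2=w$ and
$$\theta_i=\frac{\pi\omega_j}{2\omega_i},\qquad a_i=|\sin\theta_i|,\qquad c_i=|\cos\theta_i|,\qquad d_i=\frac{\alpha+\beta\omega_i^2}{\omega_i}.$$
The restart time depends only on $\ell=\ln(w^3z_2^2/z_1^2)\in[-\infty,\infty]$, and one restart replaces $\ell$ by
$$F(\ell)=\ell+2\ln\big|\phi_2(T)/\phi_1(T)\big|,\qquad F(\pm\infty)=\pm\infty.$$

Suppose that $\lfloor w\rfloor$ is even and $\gamma$ is large. By Lemma 3.3, removing finitely many points splits $\mathbb R$ into open intervals, called *branches*, on which $T$ and $F$ are analytic with nonvanishing derivatives. Propositions 3.4, 3.5 and 3.6 give the following properties.

* **(P1)** There are $\Lambda>1$ and a positive, continuous, integrable function $W$ such that $|F'|\,W\circ F\ge\Lambda W$ on every branch.
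* **(P2)** Every open interval has a subinterval that some iterate of $F$ carries, from branch to branch, onto $\mathbb R$.
* **(P3)** $F$ has an ergodic invariant probability $\nu$ that is equivalent to Lebesgue measure.

We call $(T_k)$ *asymptotically periodic* if, for some $p\ge1$, it converges along each residue class modulo $p$.

**Theorem 2.2.** *Let $f$ be given by (2.1), with $2m<w<2m+1$ for an integer $m\ge1$, and let $\alpha>0$, $\beta\ge0$. There is $\gamma_0$ such that the following hold for all $\gamma\ge\gamma_0$.*

1. *The sequence $(T_k)$ is asymptotically periodic only for $z$ in a countable union of lines.*
2. *There are an absolutely continuous probability $\mu_\gamma$ and a number $B_\gamma$ such that, for almost every $z$, we have $\frac1N\sum_{k<N}\delta_{T_k}\to\mu_\gamma$ weakly and $B(z)=B_\gamma$.*
3. *The slope $B(z)$ does not exist for $z$ in a residual subset of $\mathbb R^2$.*
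4. *Let $\kappa$ be the larger root of $(\kappa-c_2d_1)(\kappa-c_1d_2)=a_1a_2\kappa^2$. As $\gamma\to\infty$,*
$$B_\gamma=\frac{2w}{\pi(1+w)}\,\sqrt\gamma\,\big(\ln\gamma-2\ln\kappa+o(1)\big).$$
*For $i=1,2$, the image of $\mu_\gamma$ under $t\mapsto\gamma(t-t_i)$ converges vaguely to one half of the law of $\omega_i^{-1}(\kappa/c_j-d_i)Y^2$, where $Y$ is a standard Cauchy variable.*

*Proof.* (1) Give $[-\infty,\infty]$ the distance defined by $W\,d\ell$. By Lemma 3.3(a), $\ell$ is a continuous function of the restart time. So, if $(T_k)$ is asymptotically periodic, the distance $e_k$ from $F^k\ell$ to some periodic sequence $\bar\ell_k$ tends to zero.

Let $k$ be large, with $e_k>0$. Then $F^k\ell$ lies in a branch that contains a one-sided neighborhood of $\bar\ell_k$, on a side that is visited infinitely often in this residue class. The limit of $F$ from that side must be $\bar\ell_{k+1}$, and (P1) gives $e_{k+1}\ge\Lambda e_k$. It follows that $e_k=0$ for large $k$, so the orbit is eventually periodic. There are only countably many such orbits, because $F$ is finite-to-one and, by (P1), each iterate has finitely many fixed points.

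(2) Let $\Gamma(\ell)$ be the increment of $\ln\max\{z_1^2,w^3z_2^2\}$ over one restart. It is bounded, by Lemma 3.3(d). Birkhoff's theorem and (P3) give, for almost every $z$, the convergence of the empirical measures to $\mu_\gamma=T_*\nu$, and
$$-\frac{\ln f(z^k)}{S_k}\to B_\gamma:=-\frac{\int\Gamma\,d\nu}{\int T\,d\nu}.\tag{2.2}$$
The monotonicity of $f(\boldsymbol x_z(t))$ extends this limit to all times. The measure $\mu_\gamma$ is absolutely continuous because $T'\ne0$ on the branches.

(3) By (3.2) below, $B_i\sim(2\omega_i/\pi)\sqrt\gamma\ln\gamma$, so $B_1\ne B_2$. Lemma 3.1 provides a direction $\ell_j$ that is sent to the $i$-th axis. By (P2), a dense set of initial points reaches $\ell_j$ through branches. At such a point all restart times are simple zeros. Hence each ratio $-\ln f(z^k)/S_k$ is continuous there, and these ratios tend to $B_i$.

For every $N$, the set where some ratio with $k\ge N$ is within $1/N$ of $B_i$ therefore contains a dense open set. On the intersection of these sets over $N$ and $i$, both $B_1$ and $B_2$ are limit points.

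(4) This is Proposition 3.10. ∎

Thus the restart times mostly alternate between values close to $t_1$ and $t_2$, with fluctuations that never die out. For comparison, without restarts no choice of $\alpha,\beta$ gives a slope above $2\sqrt\gamma$ when $z_1\ne0$.

The parity assumption cannot be dropped.

**Proposition 2.3.** *Let $f$ be given by (2.1), with $\lfloor w\rfloor$ odd, and suppose that*
$$\frac{c_1d_2}{c_2d_1}<\min\Big\{1,\frac{a_1a_2}{1-a_1a_2}\Big\}.\tag{2.3}$$
*For all large $\gamma$, the sequence $(T_k)$ approaches a cycle of length two for a nonempty open set of initial points.*

Since $c_1\to0$ as $w\downarrow2m+1$, condition (2.3) holds immediately to the right of each interval in Theorem 2.2.

We do not compute $\gamma_0$, and we do not classify the remaining values of $w$. In higher dimensions, Theorem 2.2 applies, after rescaling, to each invariant coordinate plane with a suitable eigenvalue ratio. It makes no claim outside these planes.

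## 3 Evolution of the direction between restarts

Let $\varepsilon=\gamma^{-1/2}$, which is always assumed small enough. The letters $c,C$ denote positive constants that may change from line to line. These and all other constants depend only on $\alpha,\beta,\rho$.

Put $\varphi_i(t)=\phi_i(\varepsilon t)$, so that
$$\varphi_i''+\varepsilon d_i\omega_i\varphi_i'+\omega_i^2\varphi_i=0,$$
and let $h_i=2\omega_i^{-3}\varphi_i'\varphi_i''$. These functions are entire in $(t,\varepsilon)$. At $\varepsilon=0$, we have $\varphi_i=\cos\omega_it$ and $h_i=\sin2\omega_it$. The rescaled restart time $\tau=T/\varepsilon$ is the first positive zero of $h_1+e^\ell h_2$.

We call $\{\ell<0\}$ *side* 1 and $\{\ell\geq0\}$ *side* 2. On each side we use the coordinates
$$r=e^{-|\ell|},\qquad y=\sqrt{r/\varepsilon}\in(0,\varepsilon^{-1/2}].$$

### 3.1 Preliminary estimations

We begin near the axes. The first lemma holds for every noninteger $w>1$. Let $b_i=2d_i/\sin2\theta_i$.

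**Lemma 3.1.** *There are constants $R>0$ and $a<1$, numbers $q_i=b_i\varepsilon+O(\varepsilon^2)$ and analytic functions $A_i(r,\varepsilon)$ with the following properties. On side $i$, for $0\le r\le e^{-R}$, the zero $\tau$ is simple and analytic in $(r,\varepsilon)$, we have $|\varphi_j(\tau)|\ge c$, and*
$$X:=\frac{\varphi_i(\tau)^2}{r\,\varphi_j(\tau)^2}=A_i^2\,\frac{(r-q_i)^2}{r}.\tag{3.1}$$
*Moreover, $A_i(0,0)=a_i$, $c\le A_i\le a$ and $0<\partial_r\ln A_i\le C$.*

*Proof.* The time $\tau$ is the first positive zero of $h_i+rh_j$. At $(r,\varepsilon)=(0,0)$ it equals $\pi/(2\omega_i)$, where $h_i'=-2\omega_i$, $h_j=\sin2\theta_i$ and $|\varphi_j|=c_i$. By the implicit function theorem, $\tau$ is analytic, with $\partial_r\tau(0,0)=\sin2\theta_i/(2\omega_i)$.

For $r=0$ we have $\varphi_i''(\tau)=0$, and so $\varphi_i(\tau)=-\varepsilon d_i\varphi_i'(\tau)/\omega_i$. Therefore
$$\varphi_i(\tau)=d_i\varepsilon-\tfrac12r\sin2\theta_i+O(r^2+\varepsilon^2).\tag{3.2}$$
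Thus $\varphi_i(\tau)$ is the product of $r-q_i(\varepsilon)$ and a nonvanishing analytic function. This gives (3.1), with $A_i(0,0)=|\sin2\theta_i|/(2c_i)=a_i\in(0,1)$.

At $\varepsilon=0$, we have $q_i=0$ and $r=|\sin2\omega_i\tau/\sin2\omega_j\tau|$, whence $A_i=|\sin\omega_j\tau/\sin\omega_i\tau|$. It follows that $\partial_r\ln A_i(0,0)=c_i^2\omega_j/\omega_i>0$. The bounds hold by continuity if $R$ is large. ∎

We have $F=-\ln X$ on side 1 and $F=\ln X$ on side 2. So $F$ changes the side when $X<1$ and preserves it when $X>1$. Writing $X=\varepsilon(y^+)^2$, we obtain
$$y^+=A_i\Big|y-\frac{q_i/\varepsilon}{y}\Big|,\qquad y(F\ell)=\min\Big\{y^+,\frac1{\varepsilon y^+}\Big\}.\tag{3.3}$$

For the rest of this section, assume $2m<w<2m+1$. Then $b_1$ and $b_2$ are positive, and $F$ has two *poles*, $\ell_1=\ln q_1$ and $\ell_2=-\ln q_2$. The points of $(\ell_1,\ell_2)$ are called *inner*, and those outside $[\ell_1,\ell_2]$ are called *outer*. At outer points, $y^+\le C/y$.

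For $|\ell|\ge R$, differentiating (3.1) gives
$$|F'|=\Big|\frac{r+q_i}{r-q_i}+2r\,\partial_r\ln A_i\Big|\ \ge\ \frac{\max\{r,q_i\}}{|r-q_i|}\ \ge\ \max\Big\{1,\frac c{y^+}\Big\}.\tag{3.4}$$
The first inequality uses $\partial_r\ln A_i>0$ when $r>q_i$, and $r/(q_i-r)\ge r/q_i\ge 2r\,\partial_r\ln A_i$ when $r<q_i$. The second uses $\max\{r,q_i\}\ge\sqrt{rq_i}$. By (3.1) and (3.4), $F$ maps each outer half-line increasingly onto $\mathbb R$.

Away from the axes, we use $\tau$ as a parameter. Set
$$L=\ln|h_1/h_2|,\qquad\tilde L=L+2\ln|\varphi_2/\varphi_1|.$$

**Lemma 3.2.** *Let $\varepsilon=0$ and $\sin2t\,\sin2wt<0$. Then $|\tilde L'(t)|>|L'(t)|$. If $L(t)\ne0$, then also $|\tilde L(t)|>|L(t)|$.*

*Proof.* Let $\xi=\ln|\tan t|$ and $\zeta=\ln|\tan wt|$. Then
$$\tilde L=\xi-\zeta,\qquad L=\ln\cosh\zeta-\ln\cosh\xi.$$
The second claim follows from $|\tanh|<1$. Since the two sines have opposite signs,
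$$|\tilde L'|=\frac2{|\sin2t|}+\frac{2w}{|\sin2wt|}>|2\cot2t-2w\cot2wt|=|L'|.\qquad∎$$

Let $\mathcal D$ be the set of those $\ell$ for which $\tau$ is a multiple zero. The restart time may jump at these points. The *branches* are the components of $\mathbb R\setminus(\mathcal D\cup\{\ell_1,\ell_2\})$.

**Lemma 3.3.** *There are constants $M,\delta,\eta>0$ such that:*

* *(a) The time $\tau$ lies in $I=[\pi/(4w),3\pi/4]$, the function $L:I\to[-\infty,\infty]$ is continuous, and $\ell=L(\tau)$.*
* *(b) There are at most $M$ branches, and $\mathcal D\subset\{2\delta\le|\ell|<R\}$. On each branch, $\tau$ and $F$ are analytic, $\tau'\neq0$ and $|F'|\ge1$. Where $|\ell|\le R$, we have $|F'|\ge1+\eta$.*
* *(c) If $\ell$ is inner and $|\ell|\ge\delta$, then $|F(\ell)|\ge|\ell|+\eta$. If $r\ge2\max\{q_1,q_2\}$, then $|F(\ell)|\le|\ell|+C$.*
* *(d) We have $|\Gamma|\le C\ln(1/\varepsilon)$.*

*Proof.* First let $\varepsilon=0$. Both functions $h_i(t)/t$ are positive on $[0,\pi/(4w)]$. Both are negative just after $(2m+1)\pi/(2w)\in(\pi/2,3\pi/4)$. They have no common zero in $I$. These properties persist for small $\varepsilon$, which gives (a).

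By (a), $\tau$ maps $\mathcal D$ injectively into the zeros of $h_1'h_2-h_1h_2'$ in $I$. This entire function does not vanish identically at $\varepsilon=0$. By Hurwitz's theorem, the number of its zeros in $I$ stays bounded, and so does the number of branches.

For $\ell=\varepsilon=0$, we have $h_1+h_2=2\sin((w+1)t)\cos((w-1)t)$, whose first positive zero is simple because $w\ne3$. Together with Lemma 3.1, this locates $\mathcal D$. Off $\mathcal D$, the time $\tau$ is analytic, and $L'(\tau)\tau'=1$.

Consider the range $|\ell|\le R$. As $\varepsilon\to0$, the values of $\tau$ approach the compact set
$$\{t\in I:\ \sin2t+e^\ell\sin2wt=0\text{ for some }|\ell|\le R\},$$
on which $\sin2t\,\sin2wt<0$. Near this set, $\varphi_1$ and $\varphi_2$ stay away from zero, and $L,\tilde L$ converge in $C^1$. Since $F=\tilde L(\tau)$ and $1/F'=L'(\tau)/\tilde L'(\tau)$, Lemma 3.2 and compactness give (b), (c) and (d) in this range.

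For $|\ell|\ge R$, use (3.4) and (3.1). We have $X\le a^2r$ if $r>q_i$, and $X\ge cr$ if $r\ge2q_i$, which gives (c). Finally, (d) follows from
$$e^\Gamma=\varphi_j(\tau)^2\max\{A_i^2(r-q_i)^2,\ r\}\in[c\varepsilon^2,C].\qquad∎\tag{3.5}$$

### 3.2 Expansion and ergodicity

The derivative of $F$ is close to $\pm1$ on long intervals. There, the orbits drift towards the region where $y$ has order one. A suitable weight turns this drift into expansion.

**Proposition 3.4.** *Let $V=\max\{\ln y,-2\ln y\}$. There are $s>0$ and $\Lambda>1$, independent of $\varepsilon$, such that (P1) holds with $W=e^{-sV}$.*

*Proof.* Let $\Delta=V\circ F-V$. We claim that each point of a branch satisfies one of
$$\text{(A)}\quad|F'|\ge1,\quad\Delta\le-c;\qquad\qquad\text{(B)}\quad|F'|\ge1+c,\quad\Delta\le C+2\ln|F'|.$$
If $|\ell|\le R$, then (B) follows from Lemma 3.3. For $|\ell|>R$, fix a large constant $K$ and use (3.3) and (3.4).

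* If $y\ge K$, then $1\le y(F\ell)\le ay$, so (A) holds.
* If $1/K\le y\le K$, then $r/q_i$ is bounded above and below, so $|F'|\ge1+c$. Also $c/|F'|\le y(F\ell)\le C$, so (B) holds.
* If $y\le1/K$, then $c/y\le y^+\le C/y$, and so $2y\le y(F\ell)\le C/y$. Since $V(\ell)=-2\ln y$, we get (A).

In both alternatives, $\ln|F'|-s\Delta$ has a positive lower bound if $s$ is small. The function $W$ is integrable because it decays exponentially in $|\ell|$. ∎

**Proposition 3.5.** *Property (P2) holds.*

*Proof.* Let $Z$ consist of the poles and of the points that reach a pole through branches.

*Step 1: $Z$ meets both $[-R',-R]$ and $[R,R']$, for a constant $R'$.* As $r$ goes from $q_i$ to $e^{-R}$, the value $X$ goes from $0$ to at least $ce^{-R}$. Hence every $\ell'$ with $|\ell'|\ge R+C$ has an inner preimage on the other side, with $R\le|\ell|\le|\ell'|-\eta$. Pull a pole back in this way until $|\ell|<R+C$. By Lemma 3.3(c), the resulting point and its image prove the claim.

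*Step 2: $Z$ is dense.* Call a nonempty open interval *free* if it misses $Z$, and suppose that one exists. A free interval that misses $\mathcal D$ lies in a branch. Its image is free, with $W$-length at least $\Lambda$ times larger. Since $W$ is integrable, some successive image meets $\mathcal D$.

By Step 1, the free intervals that meet $\mathcal D$ lie in $[-R',R']$. Let $D\in(0,2R']$ be the supremum of their Euclidean lengths. By Lemma 3.3(b), one of them contains an open interval $J\subset\{\delta\le|\ell|\le R'\}$ of length $\min\{\delta,D/4\}\ge cD$.

Put $n_0=\lceil R/\eta\rceil$ and fix $N>n_0$. If $\varepsilon$ is small in terms of $N$, Lemma 3.3(c) gives $|F^k\ell|>R$ for all $\ell\in J$ and $n_0\le k\le N$. The first $n_0$ iterations cut $J$ into at most $M^{n_0}$ intervals. The longest has length at least $cD$, with $c$ independent of $N$, and its images miss $\mathcal D$ up to time $N$.

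The first of these images that meets $\mathcal D$ is a free interval in $[-R',R']$, where $W$ varies by a bounded factor. Proposition 3.4 then gives $D\ge c\Lambda^ND$. This is false for a large constant $N$.

*Step 3.* By Step 2, every open interval has a subinterval that is carried onto a one-sided neighborhood of a pole, and then onto a half-line contained in an outer branch. The next images are half-lines with the same infinite end and geometrically growing $W$-length, until one of them contains that outer branch. This branch is mapped onto $\mathbb R$. ∎

We use the following form of the Lasota–Yorke theorem [9], due to Wong [21] and Rychlik [17]; see also [5]. *Let $G$ be a self-map of a compact interval that is $C^1$ off a finite set, with $\inf|G'|>1$ and $1/|G'|$ of bounded variation. Then $G$ has an absolutely continuous invariant probability, and every such probability has a density of bounded variation.*

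The transfer operator of $F$ is
$$Pu(\ell')=\sum_{F(\ell)=\ell'}\frac{u(\ell)}{|F'(\ell)|}.$$

**Proposition 3.6.** *Property (P3) holds, and the density $\varrho$ of $\nu$ is such that $\varrho/W$ is bounded.*

*Proof.* In the coordinate $\int_{-\infty}^\ell W$, the map $F$ becomes a map $G$ of a compact interval, with $1/|G'|=W/(|F'|\,W\circ F)\le1/\Lambda$. On each of finitely many pieces, this function is a constant multiple of $e^{pL+p'\tilde L}|L'/\tilde L'|$ evaluated at $\tau$, for some real $p,p'$. Its logarithmic derivative with respect to $\tau$ is meromorphic in $\mathbb C$. It therefore has finitely many intervals of monotonicity, and bounded variation.

The quoted theorem applies. Every invariant density is bounded in the new coordinate, and is positive almost everywhere on some interval. By (P2) and $P\varrho=\varrho$, it is positive almost everywhere on $\mathbb R$. Applying this to the normalized restriction of $\nu$ to an invariant set of positive measure proves ergodicity. ∎

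### 3.3 Function value decrease

As $\varepsilon\to0$, formula (3.3) becomes the map
$$\bar F(i,y)=\big(j,\ a_i|y-b_i/y|\big)$$
on $\Omega=\{1,2\}\times(0,\infty)$, with $b_i=d_i/(a_ic_i)$. It is classical that $y\mapsto a_i(y-b_i/y)$ sends the centered Cauchy law of scale $\sigma$ to the one of scale $a_i(\sigma+b_i/\sigma)$; see [10].

The root $\kappa$ exceeds both $c_2d_1$ and $c_1d_2$, so we may define $\sigma_i>0$ by
$$\sigma_i^2=\frac{\kappa-c_jd_i}{a_ic_1c_2}.$$
The equation for $\kappa$ gives
$$c_1c_2\sigma_1\sigma_2=\kappa,\qquad a_i(\sigma_i+b_i/\sigma_i)=\sigma_j.\tag{3.6}$$
Let $\nu_0$ be the probability on $\Omega$ under which $i$ is uniform and $y=\sigma_i|Y|$. By (3.6), it is invariant under $\bar F$. Its density with respect to $|d\ell|=2\,dy/y$ is proportional to
$$u=\frac{\sigma_iy}{\sigma_i^2+y^2}.$$
Thus $\bar Pu=u$, where $\bar P$ is the transfer operator of $\bar F$ for this reference measure.

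We will show that $\nu\to\nu_0$, with enough control of the tails to integrate $\Gamma$. The tool is an entropy inequality of Donsker–Varadhan type [7].

**Lemma 3.7.** *Let $U>0$ be such that $|\ln U|/(1+|\ell|)$ and $PU/U$ are bounded. Then $\int\ln(PU/U)\,d\nu\ge0$.*

*Proof.* Since $P\varrho=\varrho$, Jensen's inequality on each fiber of $F$ gives
$$\varrho\ln(PU/\varrho)\ge P\big(\varrho\ln(U/\varrho)\big).$$
The functions $\ln U$ and $\ln\varrho$ are $\nu$-integrable, because $\varrho$ is bounded and decays exponentially. Integrate, and use the fact that $P$ preserves integrals. ∎

Let $R_1\ge R$ be a constant that bounds $|F|$ on $[-R,R]$, and choose $N$ with $Me^{-N\eta}\le\frac12$. Define
$$v=\min\{y^{1/2},y^{-1/4}\}\,e^{-N(R_1-|\ell|)_+}\qquad\text{for }|\ell|\ge\delta,$$
and extend $v$ continuously by a constant on $[-\delta,\delta]$.

**Lemma 3.8.** *There is a constant $\vartheta<1$ such that*
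$$Pu\le u+C\varepsilon^{3/8}v,\qquad Pv\le\vartheta v+Cu.$$

*Proof.* We bound the contributions of the preimages of a point $\ell'$, and write $y'=y(\ell')$.

*Case $|\ell'|\le R_1$.* Here $v(\ell')$ has order $\varepsilon^{1/8}$. Outer preimages have $y\le C\varepsilon^{1/2}$. They contribute $O(\varepsilon^{1/2})$ to $Pu$ and $O(\varepsilon^{1/4})$ to $Pv$.

By Lemma 3.3(c), inner preimages lie in $[-R_1,R_1]$, so they contribute $O(\varepsilon^{1/2})$ to $Pu$. If $|\ell'|<\delta+\eta$, they lie in $(-\delta,\delta)$. There is then at most one, and it contributes at most $v(\ell')/(1+\eta)$ to $Pv$. Otherwise they satisfy $\max\{|\ell|,\delta\}\le|\ell'|-\eta$, and together contribute at most $Me^{-N\eta}v(\ell')\le v(\ell')/2$. Both inequalities follow.

*Case $|\ell'|>R_1$, with $\ell'$ on side $j$.* All preimages have $|\ell|>R$. A preimage on side $j$ is outer and has $y^+=1/(\varepsilon y')$, so $y\le C\varepsilon y'$. Since $y'\le\varepsilon^{-1/2}$, its contributions to $Pu$ and $Pv$ are at most
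$$C\varepsilon y'\le C\varepsilon^{3/8}v(\ell')\qquad\text{and}\qquad C(\varepsilon y')^{1/2}\le C\varepsilon^{1/8}v(\ell').\tag{3.7}$$

The preimages on side $i$ solve $y^+=y'$. There is at most one inner solution, and it satisfies $y'/a\le y\le C(1+y')$. There is one outer solution, and it satisfies $y\le C/y'$. By (3.4) and $v\le1$, their contribution to $Pv$ is at most
$$\min\big\{a^{1/4}y'^{-1/4}+Cy'^{-1/2},\ Cy'\big\}.$$
Together with (3.7), this gives $Pv\le\vartheta v$ when $y'$ is outside a fixed compact subset of $(0,\infty)$. On that subset, $Pv\le Cu$.

To estimate their contribution to $Pu$, write $r=q_ie^{2\xi}$. Then
$$y=\sqrt{q_i/\varepsilon}\;e^\xi,\qquad y'=2A_i\sqrt{q_i/\varepsilon}\,|\sinh\xi|,\qquad|F'|=|\coth\xi|\,e^{O(r)}.$$
The same formulas hold for $\bar F$, with $a_i,b_i$ in place of $A_i,q_i/\varepsilon$ and without the error factor. So $\ln|\sinh\xi|$ differs by $O(r+\varepsilon)$ from its value at the corresponding preimage under $\bar F$. The same is then true of $\xi$, of $\ln|\coth\xi|$ and of $\ln u$.

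Since $r+\varepsilon\le C\varepsilon(1+y'^2)\le C$ and $\bar Pu=u$, these preimages contribute at most
$$\big(1+C\varepsilon(1+y'^2)\big)u(\ell')\le u(\ell')+C\varepsilon y'.$$
We conclude by (3.7). ∎

**Proposition 3.9.** *We have*
$$\int\min\big\{\max\{y,1/y\},\ \varepsilon^{-1/2}\big\}^{1/2}\,d\nu\le C.\tag{3.8}$$
*As measures on $\Omega$, $\nu\to\nu_0$ weakly when $\varepsilon\to0$.*

*Proof.* Let $U=u+\varepsilon^{1/4}v$. By Lemma 3.8,
$$\ln\frac{PU}U\le\frac{PU}U-1\le\varepsilon^{1/4}\Big(C-c\,\frac vU\Big).\tag{3.9}$$
Lemma 3.7 gives $\int v/U\,d\nu\le C$. Now $v/U\ge\frac12\min\{v/u,\varepsilon^{-1/4}\}$ and $v/u\ge c\max\{y,1/y\}^{1/2}$, which proves (3.8). In particular, the measures $\nu$ are tight as $\varepsilon\to0$. Let $\bar\nu$ be a limit point.

Take $\psi\in C_c(\Omega)$. The functions $P(U\psi)/PU$ are bounded by $\|\psi\|_\infty$. By the comparison of preimages in Lemma 3.8, they converge locally uniformly to the continuous function $Q\psi:=\bar P(u\psi)/u$. Apply Lemma 3.7 to $U(1+p\psi)$, with $|p|$ small, and use (3.9). In the limit,
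$$\int\ln(1+pQ\psi)\,d\bar\nu\ge\int\ln(1+p\psi)\,d\bar\nu.$$
Since $p$ may have either sign, $\int Q\psi\,d\bar\nu=\int\psi\,d\bar\nu$. By dominated convergence, this extends to bounded continuous $\psi$. As $Q$ exchanges the sides, each side has mass $\frac12$.

It remains to identify $\bar\nu$ on each side. Allow $y$ to have either sign, and put $y=\sigma_i\tan(\chi/2)$ on side $i$. Each map $y\mapsto a_i(y-b_i/y)$ becomes an analytic double covering of the circle that preserves Lebesgue measure. The reciprocals of its derivative at the two preimages of a point add up to one, so it is expanding.

On even functions on side $i$, the operator $Q^2$ is the transfer operator of the composition of these two coverings. For a smooth expanding circle map that preserves Lebesgue measure, the iterates of a $C^1$ function under the transfer operator converge uniformly to its mean [3, Chapter 2]. For $\psi\in C_c^1(\Omega)$, we obtain
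$$\int\psi\,d\bar\nu=\int Q^{2k}\psi\,d\bar\nu\to\int\psi\,d\nu_0.$$
Hence $\bar\nu=\nu_0$. ∎

**Proposition 3.10.** *Part (4) of Theorem 2.2 holds.*

*Proof.* Let $E=\{\varepsilon^{1/4}\le y\le\varepsilon^{-1/4}\}$. By (3.8), we have $\nu(E^c)\le C\varepsilon^{1/8}$, and $\mathbf 1_E\ln y$ is uniformly integrable.

On $E$ we have $r\le\varepsilon^{1/2}$ and $X<1$, so $F$ changes the side. By invariance, each side has mass $\frac12+O(\varepsilon^{1/8})$. Also $\tau=\pi/(2\omega_i)+O(\varepsilon^{1/2})$ on $E$. Therefore
$$\int T\,d\nu=\varepsilon\Big(\frac{\pi(1+w)}{4w}+O(\varepsilon^{1/8})\Big).$$

By (3.5), $\Gamma=\ln\varepsilon+2\ln y+2\ln c_i+o(1)$ uniformly on $E$. By Lemma 3.3(d), the integral of $\Gamma$ over $E^c$ tends to zero. Since $\ln|Y|$ has mean zero, Proposition 3.9 and (3.6) give
$$\int\Gamma\,d\nu=\ln\varepsilon+\ln(c_1c_2\sigma_1\sigma_2)+o(1)=\ln(\varepsilon\kappa)+o(1).$$
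Substituting in (2.2) yields the formula for $B_\gamma$.

Finally, the value of $\partial_r\tau(0,0)$ found in Lemma 3.1 shows that $\gamma(T-t_i)\to a_ic_iy^2/\omega_i$ locally uniformly on side $i$. On side $j$, the quantity $\gamma|T-t_i|$ tends to infinity locally uniformly. The limit law follows from Proposition 3.9 and the identity $a_ic_i\sigma_i^2=\kappa/c_j-d_i$. ∎

## 4 Some Regular Regimes and Examples

We return to the original time variable and to dimension $n$.

**Lemma 4.1.** *Suppose that $T(z)\le\bar t$ for all $z\neq0$, and that $|\phi_i|<\phi_1$ on $(0,\bar t\,]$ for all $i\ge2$. Then $T_k\to t_1$ and $B(z)=B_1$ whenever $z_1\ne0$.*

*Proof.* Since $\min_it_i\le T_k\le\bar t$, the ratios $z_i^k/z_1^k$ tend to zero geometrically. The zero $t_1$ is simple, so $T_k\to t_1$. Then $f(z^{k+1})/f(z^k)\to\phi_1(t_1)^2$, which gives the slope. ∎

The functions $g_i=-\dot\phi_i/\phi_i$ solve
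$$\dot g_i=\lambda_i(\gamma-\beta g_i)-\alpha g_i+g_i^2,\qquad g_i(0)=0.$$
The difference $g_i-g_1$ thus solves a linear equation with source $(\lambda_i-\lambda_1)(\gamma-\beta g_1)$. Consequently, for $i\ge2$,
$$\phi_1>0,\ \ \phi_i>0,\ \ \beta g_1<\gamma\ \text{ on }[0,t]\quad\Longrightarrow\quad\phi_i<\phi_1\ \text{ on }(0,t].\tag{4.1}$$

*Proof of Proposition 2.1.* The speed of every nonzero solution decreases at some time, so $T$ is bounded by compactness of the unit sphere. Let $s_i=(\alpha+\beta\lambda_i)/2$. Mode $i$ oscillates when $s_i^2<\gamma\lambda_i$.

Suppose that some mode oscillates. For every such mode, the explicit solutions give
$$|\phi_i(t)|<(1+s_it)e^{-s_it}\le(1+s_1t)e^{-s_1t}\le\phi_1(t)\qquad(t>0).$$
The convex function $\lambda\mapsto(\alpha+\beta\lambda)^2-4\gamma\lambda$ is nonnegative at $\lambda_1$ and negative at a larger point. Its derivative at $\lambda_1$ is therefore negative, that is, $\beta s_1<\gamma$. Since $e^{s_1t}\phi_1$ increases, we have $g_1\le s_1$. So (4.1) covers the remaining modes for all $t>0$, and Lemma 4.1 applies.

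Suppose now that no mode oscillates. Then $\dot\phi_i\ddot\phi_i$ changes sign only at $t_i$. The ratio $p=\dot\phi_i/\ddot\phi_i$ solves $\dot p=1+2s_ip+\gamma\lambda_ip^2$ with $p(0)=0$, so
$$t_i=\int_0^\infty\frac{dp}{1+2s_ip+\gamma\lambda_ip^2}\le t_1.$$
Hence $T\le t_1$. On $[0,t_1]$, the inequality $\ddot\phi_1\le0$ gives $g_1\le\gamma\lambda_1/(\alpha+\beta\lambda_1)$, and so $\beta g_1<\gamma$. We conclude by (4.1) and Lemma 4.1. ∎

*Proof of Proposition 2.3.* Here $b_1<0<b_2$. By Lemma 3.1, on compact sets where $y_1>0$ and $y_2^2>b_2$, the maps (3.3) converge in $C^1$ to
$$y_1\mapsto a_1y_1+\frac{d_1}{c_1y_1},\qquad y_2\mapsto a_2y_2-\frac{d_2}{c_2y_2}.$$
Let $A=a_1a_2$, and let $p$ be the left-hand side of (2.3). Choose $\xi\in(0,A)$ such that $\xi\zeta=A$, where $\zeta=1+p(1-\xi)$. Put
$$\Pi=\frac{d_1}{c_1(1-\xi)},\qquad y_1^2=\frac{\xi\Pi}{a_1},\qquad y_2^2=\frac{\zeta\Pi}{a_2}.$$
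Then $y_1y_2=\Pi$, and the limit maps exchange $y_1$ and $y_2$. The multiplier of this cycle is $(2\xi-1)(2\zeta-1)=1+4A-2(\xi+\zeta)$. It lies in $(-1,1)$, because (2.3) gives
$$2A<2\sqrt A\le\xi+\zeta<1+p+(1-p)A<1+2A.$$
The cycle is attracting, so it persists for small $\varepsilon$. Its two rescaled restart times tend to $\pi/2$ and $\pi/(2w)$, and are therefore distinct. ∎

**Example 4.2 (A measured slope).** One experiment in [8] has eigenvalues $1,10,100$, with $\alpha=3$, $\beta=6$ and $\gamma=909.1225$. All three modes oscillate:
$$\phi_i(t)=e^{-s_it}\Big(\cos\varpi_it+\frac{s_i}{\varpi_i}\sin\varpi_it\Big),$$
where $s=(4.5,\,31.5,\,301.5)$ and $\varpi^2=(888.8725,\,8098.975,\,10)$. We check the hypotheses of Lemma 4.1 with $\bar t=0.05$.

The three products $\dot\phi_i\ddot\phi_i$ are negative at $\bar t$, so $T<\bar t$. The function $g_1$ increases to $g_1(\bar t)\approx131.9$, which is below $\gamma/\beta\approx151.5$. Thus (4.1) covers $\phi_3$, which stays positive, and it covers $\phi_2$ up to its first zero. After that zero, $|\phi_2|$ rises to about $0.333$ at $t\approx0.035$ and then decreases until $\bar t$. Since $\phi_1$ decreases, three comparisons complete the check:
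$$\begin{aligned}\phi_1(0.043)&\approx0.354>0.333,\\ \phi_1(0.047)&\approx0.257>0.253\approx|\phi_2(0.043)|,\\ \phi_1(0.050)&\approx0.184>0.176\approx|\phi_2(0.047)|.\end{aligned}$$

For every $z$ with $z_1\ne0$, it follows that
$$T_k\to t_1=\frac1{\varpi_1}\arctan\frac{\varpi_1}{s_1}\approx0.0477,\qquad B(z)=2s_1+\frac2{t_1}\ln\frac{\sqrt\gamma}{2s_1}\approx59.73.$$
The regression in [8, Table I] gives $59.72$. The positive variance reported for this experiment in [8, Table II] comes from the initial transient.

**Example 4.3 (The effect of parity).** Keep $\alpha=3$ and $\beta=6$, and consider (2.1) with $\gamma$ large. For $\rho=10$, the two sides of (2.3) are approximately $0.635$ and $0.856$, so there is an attracting cycle of restart times. For the better conditioned problem with $\rho=8$, Theorem 2.2 applies, and almost no trajectory approaches a cycle of any length.

## References

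[1] H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Statist. Math.*, 11, 1959.

[2] F. Alvarez, H. Attouch, J. Bolte and P. Redont. A second-order gradient-like dissipative dynamical system with Hessian-driven damping. *J. Math. Pures Appl.*, 81, 2002.

[3] V. Baladi. *Positive Transfer Operators and Decay of Correlations*. World Scientific, 2000.

[4] C. Bao, L. Chen, J. Li and D. Sun. On the nonoccurrence of gradient restart in Nesterov accelerated gradient method. arXiv:2610.26546.

[5] A. Boyarsky and P. Góra. *Laws of Chaos*. Birkhäuser, 1997.

[6] K. van den Doel and U. Ascher. The chaotic nature of faster gradient descent methods. *J. Sci. Comput.*, 51, 2012.

[7] M. D. Donsker and S. R. S. Varadhan. On a variational formula for the principal eigenvalue for operators with maximum principle. *Proc. Natl. Acad. Sci. USA*, 72, 1975.

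[8] H. Guo, J. J. Maulén and J. Peypouquet. A speed restart scheme for a dynamical system with Hessian-driven damping and three constant coefficients. arXiv:2412.06691.

[9] A. Lasota and J. A. Yorke. On the existence of invariant measures for piecewise monotonic transformations. *Trans. Amer. Math. Soc.*, 186, 1973.

[10] G. Letac. Which functions preserve Cauchy laws? *Proc. Amer. Math. Soc.*, 67, 1977.

[11] J. J. Maulén, H. Guo and J. Peypouquet. Towards faster first order methods: A continuous-time model to interpolate between speed and function value restart. arXiv:2506.11267.

[12] J. J. Maulén and J. Peypouquet. A speed restart scheme for a dynamics with Hessian driven damping. arXiv:2301.12240.

[13] B. O'Donoghue and E. Candès. Adaptive restart for accelerated gradient schemes. *Found. Comput. Math.*, 15, 2015.

[14] B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*, 4, 1964.

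[15] L. Pronzato, H. P. Wynn and A. A. Zhigljavsky. *Dynamical Search*. Chapman & Hall/CRC, 2000.

[16] L. Pronzato, H. P. Wynn and A. A. Zhigljavsky. Asymptotic behaviour of a family of gradient algorithms in $\mathbb R^d$ and Hilbert spaces. *Math. Program.*, 107, 2006.

[17] M. Rychlik. Bounded variation and invariant measures. *Studia Math.*, 76, 1983.

[18] A. Scagliotti and P. Colli Franzone. A piecewise conservative method for unconstrained convex optimization. arXiv:2009.11233.

[19] W. Su, S. Boyd and E. J. Candès. A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights. *J. Mach. Learn. Res.*, 17, 2016.

[20] A. R. Teel, J. I. Poveda and J. Le. First-order optimization algorithms with resets and Hamiltonian flows. *IEEE Conference on Decision and Control*, 2019.

[21] S. Wong. Some metric properties of piecewise monotonic mappings of the unit interval. *Trans. Amer. Math. Soc.*, 246, 1978.
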